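\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\renewcommand\thesection{\arabic{section}}
\renewcommand\thesubsection{\thesection.\arabic{subsection}}
\renewcommand\thesectiondis{\arabic{section}}
\renewcommand\thesubsectiondis{\thesectiondis.\arabic{subsection}}
\newtheorem{theorem}{{\bf Theorem}}[section]
\newtheorem{proposition}[theorem]{{\bf Proposition}}
\newtheorem{lemma}[theorem]{{\bf Lemma}}
\newtheorem{corollary}[theorem]{{\bf Corollary}}
\def\bE{{\mathbb E}}\def\bP{{\mathbb P}}\def\bC{{\mathbb C}}\def\bZ{{\mathbb Z}}
\def\clI{{\cal I}}\def\clR{{\cal R}}\def\clP{{\cal P}}\def\clG{{\cal G}}
\def\clE{{\cal E}}\def\clJ{{\cal J}}\def\clK{{\cal K}}
\def\bfs{{\bf s}}\def\bfx{{\bf x}}\def\Var{{\rm Var}}
\renewcommand{\Re}{{\rm Re}}

\begin{document}
\title{Nearly Tight PAPR Bounds for Every\\ Tone-Reservation Pattern in OFDM}
\author{Claude}
\date{Autonomous unpublished manuscript}
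\maketitle

\begin{abstract}
In tone reservation, $r$ of the $n$ subcarriers of an OFDM block carry no data and serve to lower the peak of the waveform. Haghighatshoar, Jung and Caire identified the resulting peak-to-average power ratio (PAPR) with the statistical width of a convex set, and asked whether it stays bounded when $r/n$ is fixed. We estimate this width for every placement of $r\le n/2$ tones. For i.i.d.\ Gaussian or square-QAM symbols, the mean continuous-time PAPR lies between $c\Psi$ and $C\Psi(\ln\ln n)^3$, where $\Psi$ is a deterministic quantity given by the worst-case PAPR under a power budget. The mean PAPR is $o(\ln n)$ if and only if the reserved tones can reduce a single unit pulse to height $o(1)$ with energy $n^{o(1)}$. For Gaussian symbols, the best placement gives $\ln(n/r)+O(\ln\ln(4n/r))$, and an explicit placement attains this when $r\ge\sqrt n\ln^5n$. For QAM, the same lower bound holds and the same placement is optimal up to a constant factor. Thus the question has a positive answer for an explicit pattern. The answer is negative for a block or a comb of reserved tones.
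\end{abstract}

\section{Introduction}
Salem and Zygmund \cite{sz} showed that a trigonometric polynomial with $n$ random signs as coefficients has a peak power of order $\ln n$ times its average power. In \textit{orthogonal frequency division multiplexing} (OFDM), this ratio is the \textit{peak-to-average power ratio} (PAPR), and it measures the power lost at an amplifier of limited amplitude \cite{survey}. \textit{Tone reservation} (TR) \cite{tellado} lowers it by sending data on a set $\clI\subset[n]=\{1,\dots,n\}$ of subcarriers only. The symbols on the \textit{pattern} $\clR=[n]\setminus\clI$ are then chosen to minimize the peak.

The choice of the pattern has been guided by heuristics, chiefly by searching for a set whose exponential sum has a small secondary peak \cite{tellado,genetic}. The rigorous results that we know concern the worst data word. Boche and Farrell \cite{bf} proved that if all complex data words are to have a bounded PAPR, then $|\clI|/n$ must vanish. In the other direction, Lyubarskii and Vershynin \cite{lv} obtained flat representations of arbitrary vectors from an uncertainty principle, and Ilic and Strohmer \cite{is} applied their algorithm to TR.

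Haghighatshoar, Jung and Caire \cite{hjc} turned to random data. By semi-definite programming (SDP) duality, they expressed the optimal PAPR as the statistical width of a convex set ${\cal C}_\clI$. On the basis of simulations, they proposed that for each fixed $\lambda=|\clI|/n<1$ the PAPR is at most some $\mathscr K(\lambda)$ with probability tending to one. They left open both this statement and the analysis of the width. We are not aware of an earlier bound of order $o(\ln n)$ on this width for a deterministic pattern with $\lambda$ fixed.

\noindent{\bf Contribution.}
We study the width for arbitrary patterns. Let $1\le r=|\clR|\le n/2$, and let $\bar\ell$ be the mean PAPR for i.i.d.\ Gaussian or square-QAM symbols. Let $n\beta(\xi)$ be the PAPR of the \textit{worst} complex data word when the reserved tones may use $e^\xi$ times the data power. Our main result (Theorem \ref{th:every}) is that this deterministic function governs the random problem:
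\begin{align*}
c\,\Psi\le\bar\ell\le C\,\Psi\ln^3\frac{e\ln n}{\Psi},\qquad
\Psi=\max\Big\{1,\max_{0\le\xi\le\ln n}\xi\beta(\xi)\Big\}.
\end{align*}
The two sides differ by at most a factor of order $(\ln\ln n)^3$. We also give a necessary and sufficient condition for $\bar\ell=o(\ln n)$, which involves only the all-ones word (Theorem \ref{th:crit}).

We then optimize over the pattern (Theorem \ref{th:opt}). For Gaussian symbols,
\begin{align*}
\min_{|\clR|=r}\bar\ell=\ln\frac nr+O\Big(\ln\ln\frac{4n}r\Big).
\end{align*}
For $r\ge\sqrt n\ln^5n$, it suffices to reserve the tones $k$ with the smallest values of $k^2$ modulo a prime in $(n,2n]$. For QAM this pattern is optimal up to a constant factor. This proves the statement proposed in \cite{hjc} for an explicit pattern (Corollary \ref{cor}). In contrast, reserving every $d$-th tone, for fixed $d$, leaves $\bar\ell\sim\frac d{2(d-1)}\ln n$ for Gaussian symbols.

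\section{Statement of the Problem}
\subsection{Basic Setup}
Let $n\ge16$, $L=\ln n$, $r=|\clR|$ and $\lambda=|\clI|/n>0$. Write $e_k(t)=e^{j2\pi kt}$, with $t$ taken modulo $1$. Let $\clP$ be the space of waveforms $f_\bfx=n^{-1/2}\sum_{k\in[n]}x_ke_k$, with the Euclidean norm $\|f_\bfx\|=\|\bfx\|$. For $f\in\clP$ and any $t$,
\begin{align*}
\|f\|_\infty^2\le\|f\|^2=n\int_0^1|f|^2=\sum_{i\in\bZ_n}|f(t+i/n)|^2 .
\end{align*}
The \textit{unit pulse} is $K=\frac1n\sum_{k\in[n]}e_k$. Its translates $K_i=K(\cdot-i/n)$, indexed by the \textit{sites} $i\in\bZ_n$, form an orthonormal basis of $\clP$, and $f=\sum_if(i/n)K_i$.

We write $f\equiv g$ if $f,g\in\clP$ have the same coefficients on $\clI$. This relation is preserved by translations. The least peak that TR can achieve is the seminorm $\|f\|_\clR=\min_{g\equiv f}\|g\|_\infty$.

The symbols $s_k$ are i.i.d. We always assume that they are either \textit{Gaussian}, $s_k\sim{\cal CN}(0,1)$, or \textit{bounded}, by which we mean that $|s_k|\le B$, $s_k$ has the law of $-s_k$, $\bE|s_k|^2=1$ and $\bE s_k^2=0$. Square QAM is of the second kind. Put $Z=f_\bfs$, noting that the symbols on $\clR$ do not affect $\|Z\|_\clR$, and define
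\begin{align*}
\ell=\|Z\|_\clR^2/\lambda,\qquad\bar\ell=\bE\ell,\qquad\Omega=\bE\|Z\|_\clR^2=\lambda\bar\ell .
\end{align*}
Thus $\ell$ is the least peak power divided by the mean data power, and $\bar\ell\ge1$. In the notation of \cite{hjc}, $\ell=\omega(\bfs,{\cal C}_\clI)/|\clI|$. The letters $c,C$ denote positive constants that may change from line to line and depend at most on $B$.

\subsection{Worst-Case Behaviour under a Power Budget}
For a \textit{budget} $\xi\ge0$, define
\begin{align*}
\beta(\xi)=\max_{\|\bfx_\clI\|=1}\ \min_{\|\bfx_\clR\|^2\le e^\xi}\|f_\bfx\|_\infty^2,\qquad
\Psi=\max\Big\{1,\max_{0\le\xi\le L}\xi\beta(\xi)\Big\}.
\end{align*}
Then $\beta$ is non-increasing, $\beta\le1$ and $1\le\Psi\le L$. By scaling, every $f\in\clP$ has a reduction $f'$ with
\begin{align}\label{eq:red}
f'\equiv f,\qquad\|f'\|_\infty^2\le\beta(\xi)\|f\|^2,\qquad\|f'\|^2\le2e^\xi\|f\|^2 .
\end{align}
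For $0<\tau\le1$ and $M\ge4$, a \textit{$(\tau,M)$-kernel} is a waveform $a\equiv K$ with $\|a\|_\infty\le\tau$ and $\|a\|^2\le M$. Finding one amounts to the SDP of \cite{hjc} for the all-ones word, with a power constraint added. The number $\tau$ plays the role of the secondary peak in \cite{tellado}.

Throughout, $\mu$ is a complex measure on $[0,1)$ of total variation at most $1$. We set
\begin{align*}
\mu_k=\int e_k\,d\mu,\qquad D(\mu)=\frac1n\sum_{k\in\clI}|\mu_k|^2,\qquad\Lambda(\mu)=\frac1n\sum_{k\in\clR}|\mu_k|^2 .
\end{align*}

\begin{proposition}\label{pr:dual}
We have $\sqrt{\beta(\xi)}=\max_\mu\big[\sqrt{D(\mu)}-\sqrt{e^\xi\Lambda(\mu)}\big]$. If a $(\tau,M)$-kernel exists, then $\beta(\xi)\le\tau$ for $e^\xi\ge M/(4\tau)$.
\end{proposition}
\begin{IEEEproof}
Write $\|f\|_\infty=\max_\mu\Re\int f\,d\mu$. Exchange this maximum with the minimum over $\bfx_\clR$ by the minimax theorem, and optimize over $\bfx_\clR$ and $\bfx_\clI$. This gives the formula.

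Let $a=\sum a_ke_k$ be a kernel, so that $a_k=1/n$ on $\clI$ and $\sum|a_k|^2\le M/n$. The sum $\sum a_k|\mu_k|^2=\iint a(t-t')\,d\mu(t)\,d\bar\mu(t')$ has modulus at most $\tau$. Since $|\mu_k|\le1$, the Cauchy--Schwarz inequality gives $D\le\tau+\sqrt{M\Lambda}$. Hence $\sqrt D\le\sqrt\tau+\sqrt{M\Lambda/(4\tau)}$.
\end{IEEEproof}

\subsection{Standard Inequalities}
For an integer $\gamma\ge2$, let $\clG_\gamma$ be the uniform grid of $\gamma n$ points containing $0$. By \cite{wb},
\begin{align}\label{eq:grid}
\|f\|_\infty\le\max_{\clG_\gamma}|f|\big/\cos(\pi/(2\gamma)),\qquad f\in\clP .
\end{align}
The $i$-th nearest site to a time $t$ contributes a pulse of modulus at most $C/i$ there. Thus, if the $N$ nearest sites are called near and the others far,
\begin{align}\label{eq:dir}
\sum_{\rm near}|K_i(t)|\le C\ln(eN),\qquad\sum_{\rm far}|K_i(t)|^2\le C/N .
\end{align}
Write $\|X\|_{(q)}=(\bE|X|^q)^{1/q}$. A Lipschitz function $F$ of a standard Gaussian vector satisfies \cite{pisier}
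\begin{align}\label{eq:pis}
\|F-\bE F\|_{(q)}\le C\sqrt q\,\big\||\nabla F|\big\|_{(q)},\qquad q\ge2 .
\end{align}

\begin{lemma}\label{le:comp}
For every pattern, the value of $\Omega$ for bounded symbols is at most $C$ times its value for Gaussian symbols.
\end{lemma}
\begin{IEEEproof}
By symmetry and the contraction principle \cite[Ch.~4]{lt}, bounded symbols can be replaced by independent signs $\varepsilon_k$ at the cost of a factor $4B^2$. Take $\varepsilon_k={\rm sign}\,\Re\,g_k$ with Gaussian $g_k$. Then $\bE[g_k|\varepsilon_k]=\varepsilon_k/\sqrt\pi$, and Jensen's inequality applies.
\end{IEEEproof}

\section{Lower Bound on the Statistical Width}
Filtering by $\mu$ does not increase the peak. If the filter passes little energy on $\clR$, the reserved tones cannot remove the peaks of the filtered data. We make this precise by correlating with a smoothed indicator of those peaks.

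\begin{proposition}\label{pr:low}
Let $2\le\xi\le L$. If $D=D(\mu)\ge1/\xi$ and $\Lambda(\mu)\le De^{-\xi}$, then $\Omega\ge D\,(\xi-C\ln\xi)$.
\end{proposition}
\begin{IEEEproof}
By enlarging $C$ we may assume that $\xi$, and hence $n$, is large. Set $v=\sqrt{\xi-10\ln\xi}$, $p=e^{-v^2}/v$, $c_k=\mu_k/\sqrt{nD}$ and
\begin{align*}
U(t)=\sum_{k\in\clI}\Re[c_ks_ke_k(t)] .
\end{align*}
We have $\sum_\clI|c_k|^2=1$, $|c_k|^2\le1/(nD)\le L/n$ and $\Var\,U(t)=1/2$. Uniformly in $t$,
\begin{align}\label{eq:tail}
cp\le\bP[|U(t)|\ge v+1/v]\le\bP[|U(t)|\ge v-1/v]\le Cp .
\end{align}
This is immediate for Gaussian symbols. For bounded symbols it follows from Feller's theorem \cite{feller}: a unit-variance sum of independent centered terms of modulus at most $\eta$ has, up to constant factors, the Gaussian tail at every $y\ge1$ with $\eta y^3\le c$.

Let $\psi$ be an odd non-decreasing $C^2$ function that vanishes on $[0,v]$, equals $1$ on $[v+1/v,\infty)$, and satisfies $|\psi'|,|\psi''|\le Cv^2$. We claim that for $\chi\in\{\psi,|\psi|\}$ and any deterministic function $w$ with $|w|\le1$,
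\begin{align}\label{eq:var}
\Var\int_0^1w\,\chi(U)\le Cv^4p/(nD).
\end{align}
The gradient of the integral with respect to $s_k$ has norm at most $|c_k|(|b_k|+|b_{-k}|)$, where $b_k$ are the Fourier coefficients of $w\chi'(U)$. By Bessel's inequality and \eqref{eq:tail}, the full gradient has mean square at most $Cv^4p/(nD)$. For Gaussian symbols, \eqref{eq:pis} now gives \eqref{eq:var}.

For bounded symbols we use the Efron--Stein inequality \cite[Ch.~3]{blm}. Resampling $s_k$ changes $U$ by at most $2B|c_k|\le1/v$. The first-order changes of the integral are covered by the gradient estimate. The Taylor remainder is at most $Cv^2|c_k|^2$ times the measure of $\{t:|U(t)|\ge v-1/v\}$. The mean squares of these remainders sum to at most $Cv^4p\sum_\clI|c_k|^4\le Cv^4p/(nD)$. This proves \eqref{eq:var}.

Let $\rho=\|Z\|_\clR$, and let $\sum_\clR h_ke_k$ be the part on $\clR$ of an optimal waveform. Parseval's identity gives $\sum|h_k|^2\le\rho^2$. Integrating the translates of this waveform against $\mu$ gives
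\begin{align*}
\Big|\sqrt D\,U(t)+\Re\sum_{k\in\clR}h_k\mu_ke_k(t)\Big|\le\rho .
\end{align*}
Multiply by $\psi(U)$ and integrate. Since $U\psi(U)\ge v|\psi(U)|$, we get
\begin{align}\label{eq:test}
v\sqrt D\,S\le\rho\,(S+T),\qquad S=\int|\psi(U)|,\qquad T^2=\sum_{k\in\clR}|\mu_k|^2\Big|\int\psi(U)e_k\Big|^2 .
\end{align}
The integrals in $T$ have mean zero because $\psi$ is odd. From \eqref{eq:tail}, \eqref{eq:var} and $1/(nD)\le\xi e^{-\xi}$,
\begin{align*}
\bE S\ge cp,\qquad\frac{\Var\,S+\bE T^2}{(\bE S)^2}\le\frac{Cv^4\xi e^{-\xi}}p=Cv^5\xi^{-9}\le\xi^{-2}.
\end{align*}
Hence $\|S+T\|_{(2)}\le(1+2/\xi)\bE S$. Taking expectations in \eqref{eq:test} and applying the Cauchy--Schwarz inequality gives $v\sqrt D\le(1+2/\xi)\sqrt\Omega$, and the claim follows.
\end{IEEEproof}

\section{Upper Bounds on the Statistical Width}
In this section the symbols are Gaussian. Hence $Z=\sum_iz_iK_i$ with i.i.d.\ $z_i\sim{\cal CN}(0,1)$.

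\subsection{Cancelling Clusters of Peaks}
We group the large samples into clusters and reduce each cluster by \eqref{eq:red}. A reduction creates sidelobes, and two clusters of similar energy whose sidelobes collide are merged and reduced together. Merging rare defects across scales is an idea from multi-scale analysis \cite{fs,gacs}. Here the notion of closeness is supplied by the reductions themselves, so no assumption on the pattern is needed.

Fix $0<\epsilon\le1/8$ and a threshold $1\le E_0\le L$. Put $E_*=L/(1-4\epsilon)\le2L$ and $\clG=\clG_{\lceil L\rceil}$. Partition $[E_0,4L)$ into $J\le L/4$ intervals $\clJ_l$, and give each \textit{label} $l$ a budget $\xi_l\ge0$. We take $n$ large in terms of $\epsilon$.

Consider an ordered binary tree $Q$ whose leaves are distinct sites and whose nodes all carry labels. We identify a node with the subtree below it, and write $|Q|$ for the number of leaves. If the root has label $l$, put
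\begin{align*}
\clE(Q)=\sum_{i\in Q}|z_i|^2,\qquad N(Q)=L^6e^{\xi_l}(3/\epsilon)^{2|Q|},\qquad W(Q)=\prod_{Q'\text{ node of }Q}L^2N(Q').
\end{align*}
We call $\clE(Q)$ the energy of $Q$, and we call $Q$ \textit{heavy} if $\ln W(Q)\le\epsilon\,\clE(Q)$.

\begin{lemma}\label{le:env}
For each such $Q$ there are an odd measurable map $T_Q:\bC^{|Q|}\to\clP$ and a function $A_Q\ge0$ such that
\begin{align*}
T_Q({\bf v})\equiv\sum_{i\in Q}v_iK_i,\qquad|T_Q({\bf v})|\le\frac{\|{\bf v}\|A_Q}{1-\epsilon},\qquad A_Q^2\le\beta(\xi_l),\qquad\sum_{t\in\clG}A_Q(t)^2\le\frac{N(Q)}{L^4}.
\end{align*}
Shifting the leaves of $Q$ by $i$ translates $A_Q$ by $i/n$.
\end{lemma}
\begin{IEEEproof}
Take an $\epsilon$-net of the unit sphere of $\bC^{|Q|}$ with at most $(3/\epsilon)^{2|Q|}$ points. Reduce the waveform of each net point by \eqref{eq:red} with budget $\xi_l$, and let $A_Q$ be the pointwise maximum of the moduli of these reductions. The bounds on $A_Q$ follow from \eqref{eq:red} and $\sum_\clG|f|^2=\lceil L\rceil\|f\|^2$.

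The convex hull of the net contains the ball of radius $1-\epsilon$. So any ${\bf v}$ is $\|{\bf v}\|/(1-\epsilon)$ times a convex combination of net points, whose weights can be chosen measurably. Take the same combination of the reductions, and then the odd part of the resulting map. Since the leaves are ordered, $\bZ_n$ acts freely on trees. We therefore make these choices once per orbit and translate them.
\end{IEEEproof}

The \textit{halo} of $Q$ is $H(Q)=\{t\in\clG:A_Q(t)>L^{-2}\}$. It has at most $N(Q)$ points. A \textit{cluster} is a tree in which the two children of each internal node have intersecting halos. The family of clusters is deterministic.

\begin{lemma}\label{le:count}
With probability at least $1-n^{-\epsilon}$, no heavy cluster has energy $E_*$ or more. Moreover, for each $t\in\clG$,
\begin{align}\label{eq:load}
\sum_{Q\text{ cluster}}A_Q(t)^2\,\bP[Q\text{ is heavy}]\le L^{-4}.
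\end{align}
\end{lemma}
\begin{IEEEproof}
There are at most $(4J)^{2k-1}\le L^{2k-1}$ labelled tree shapes with $k$ leaves. The halos of two clusters $Q_1,Q_2$ meet for at most $N(Q_1)N(Q_2)$ relative shifts. By induction, the number of orbits of clusters with a given labelled shape is at most the product of $N(Q')$ over the non-root nodes. Summing over one cluster per orbit, we obtain
$\sum N(Q)/W(Q)\le\sum_{k\ge1}L^{-(2k-1)}\le1$. Summing also over shifts gives
\begin{align}\label{eq:sums}
\sum_Q\frac1{W(Q)}\le n,\qquad\sum_Q\frac{A_Q(t)^2}{W(Q)}\le1 .
\end{align}
Next, $\bE e^{(1-\epsilon)\clE(Q)}=\epsilon^{-|Q|}\le W(Q)$. If $Q$ is heavy and $\clE(Q)\ge y$, then $(1-\epsilon)\clE(Q)\ge2\ln W(Q)+(1-3\epsilon)y$. Markov's inequality gives
\begin{align*}
\bP[Q\text{ is heavy},\ \clE(Q)\ge y]\le e^{-(1-3\epsilon)y}/W(Q).
\end{align*}
The choice $y=E_*$ and \eqref{eq:sums} prove the first claim. Since $W(Q)\ge L^8$, every heavy cluster has energy at least $64\ln L$. This value of $y$ proves \eqref{eq:load}.
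\end{IEEEproof}

The \textit{merging procedure} is as follows.
\begin{enumerate}
\item If some $|z_i|^2\ge E_*$, fail. Otherwise make each site with $|z_i|^2\ge E_0$ a one-leaf cluster, labelled by the interval that contains its energy.
\item While two current clusters have the same root label and intersecting halos, replace the first such pair (in a fixed order) by their union under a new root. Label this root by the interval containing the total energy. Fail if that energy is $E_*$ or more.
\end{enumerate}
All energies that occur are below $2E_*\le4L$, so the labels are defined. The procedure depends only on the moduli $|z_i|$.

\begin{proposition}\label{pr:merge}
Suppose that every cluster the procedure can create is heavy. Put $\bar E_l=\min\{\sup\clJ_l,E_*\}$. Then, for $n\ge n_0(\epsilon)$,
\begin{align*}
\sqrt\Omega\le(1+2\epsilon)\sum_l\sqrt{\beta(\xi_l)\bar E_l}+C\sqrt{E_0}\,\ln(e+L/E_0).
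\end{align*}
\end{proposition}
\begin{IEEEproof}
By Lemma \ref{le:count}, the procedure fails with probability at most $ne^{-E_*}+n^{-\epsilon}=o(1)$. If it succeeds, it ends with clusters on disjoint sets of sites, and
\begin{align*}
Z\equiv\sum_{|z_i|^2<E_0}z_iK_i+\sum_{Q\text{ final}}T_Q({\bf z}_Q).
\end{align*}
At a time $t\in\clG$ we split the right side into three parts.

{\it Small samples.} Use \eqref{eq:dir} with $N=\lceil L/E_0\rceil$. The near sites contribute at most $C\sqrt{E_0}\ln(e+L/E_0)$. The sum over the far sites is centered and sub-Gaussian with variance parameter $C/N$. With probability $1-o(1)$, it is at most $C\sqrt{L/N}\le C\sqrt{E_0}$ for all $t\in\clG$.

{\it Clusters whose halo contains $t$.} There is at most one for each label. Together they contribute at most $(1-\epsilon)^{-1}\sum_l\sqrt{\beta(\xi_l)\bar E_l}$.

{\it The other clusters.} Let $V$ be the sum of $A_Q(t)^2$ over these clusters, with $V=0$ on failure. Each term is at most $L^{-4}$, so $e^{L^4V}\le\prod(1+2L^4A_Q(t)^2)$. Expanding the product gives a sum over families of disjoint heavy clusters. Clusters on disjoint sites are heavy independently, so \eqref{eq:load} yields
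\begin{align*}
\bE e^{L^4V}\le\prod_{Q\text{ cluster}}\big(1+2L^4A_Q(t)^2\,\bP[Q\text{ is heavy}]\big)\le e^2 .
\end{align*}
Thus $V\le3L^{-3}$ except with probability $e^2n^{-3}$. Given the moduli $|z_i|$, the terms $T_Q({\bf z}_Q)(t)$ are independent and symmetric. They are bounded by numbers whose squares sum to at most $4E_*V\le24L^{-2}$. By Hoeffding's inequality, their sum has modulus at most $1$ except with probability $4e^{-cL^2}$.

A union bound over $\clG$ and \eqref{eq:grid} show that $\|Z\|_\clR$ obeys the stated bound with probability at least $1/2$. As $\|\cdot\|_\clR$ is $1$-Lipschitz, \eqref{eq:pis} shows that $\sqrt\Omega$ exceeds a median of $\|Z\|_\clR$ by at most $C$.
\end{IEEEproof}

\begin{proposition}\label{pr:up}
For every pattern, $\Omega\le C\Psi\Theta^3$, where $\Theta=\ln(eL/\Psi)$. For every sequence of patterns and budgets $\xi=o(L)$, we have $\Omega\le\beta(\xi)L+o(L)$.
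\end{proposition}
\begin{IEEEproof}
For the first claim we may assume that $n$ is large. Take $\epsilon=1/8$, $E_0=C_0\ln L$ with a large constant $C_0$, and the nonempty intervals $\clJ_l=[2^lE_0,2^{l+1}E_0)\cap[E_0,4L)$. Thus $J\le C\ln L$. Put $\xi_l=2^lE_0/(48\Theta)$ if $2^lE_0\ge\Psi$, and $\xi_l=0$ otherwise. At most $3\Theta$ budgets are nonzero, and all are at most $L$.

A merge raises the label by one. In a created cluster $Q$, the nodes with a given label therefore have disjoint sets of leaves, and their budgets sum to at most $\clE(Q)/(48\Theta)$. Since $\clE(Q)\ge|Q|E_0$,
\begin{align*}
\ln W(Q)\le\clE(Q)/16+16|Q|\ln L+2J|Q|\ln24\le\clE(Q)/8
\end{align*}
when $C_0$ is large. Hence Proposition \ref{pr:merge} applies. For a nonzero budget, $\beta(\xi_l)\bar E_l\le2^{l+1}E_0\Psi/\xi_l=96\Theta\Psi$. The labels with zero budget contribute a geometric sum of size at most $C\sqrt\Psi$. We obtain $\sqrt\Omega\le C\Theta^{3/2}\sqrt\Psi+C(\ln L)^{3/2}$. The last term is absorbed because $\ln L\le\Theta(1+\ln\Psi)$.

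For the second claim, fix $\epsilon$, take $E_0=\epsilon L$, and use a single label with budget $\xi$. A created cluster has at most $4/\epsilon$ leaves. Hence $\ln W(Q)=o(L)$ uniformly, and $Q$ is heavy for large $n$. Proposition \ref{pr:merge} gives $\sqrt{\Omega/L}\le\sqrt{\beta(\xi)}+C\sqrt\epsilon\ln(1/\epsilon)$. Now let $\epsilon\to0$.
\end{IEEEproof}

\subsection{Cancelling Peaks with a Single Kernel}
Proposition \ref{pr:up} cannot give a bounded PAPR. For that we clip and cancel repeatedly, as in \cite{tellado,lv}. The difficulty is that the samples become dependent after one round. We restart each round from the Euclidean projection of $Z$ onto the waveforms that are already feasible. The residual is then always a $1$-Lipschitz function of $Z$, and this replaces independence.

We first need to clip without leaving the band. The next lemma is a known $K$-closedness property of polynomial spaces (see \cite{kz}). We include the short proof by outer functions and Fej\'er kernels.

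\begin{lemma}\label{le:clip}
For $f\in\clP$ and $\Delta>0$, there is $g\in\clP$ with $\|g\|_\infty\le2\Delta$ and $\int|f-g|^2\le49\int(|f|-\Delta)_+^2$.
\end{lemma}
\begin{IEEEproof}
Let $\phi=\ln^+(|f|/\Delta)$, let $\tilde\phi$ be its conjugate function, and put $F=e^{-\phi-j\tilde\phi}$. The functions $f_+=fF$ and $f_-=f\bar F$ are bounded by $\Delta$, with spectra in $[1,\infty)$ and $(-\infty,n]$, respectively. We have
\begin{align*}
|f-f_\pm|\le2(|f|-\Delta)_++\Delta|\phi+j\tilde\phi|,\qquad\Delta\phi\le(|f|-\Delta)_+ .
\end{align*}
Hence $\|f-f_\pm\|_{L_2}\le(2+\sqrt2)\|(|f|-\Delta)_+\|_{L_2}$. Let $S_+$ and $S_-$ be the Fej\'er multipliers $(1-\frac{|k|}{n+1})_+$ and $(1-\frac{|k-n-1|}{n+1})_+$. Both are contractions on $L_2$ and $L_\infty$, and their sum is the identity on $\clP$. Then $g=S_+f_++S_-f_-$ lies in $\clP$ and has the required properties.
\end{IEEEproof}

Let $\clK_u=\{f\in\clP:\|f\|_\clR\le u\}$ and $p(u)=\frac1n\bE\,{\rm dist}^2(Z,\clK_u)$. Put $\varphi(\sigma)=\sqrt\sigma\ln(e+1/\sigma)$.

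\begin{lemma}\label{le:step}
Suppose that a $(\tau,M)$-kernel exists, that $q\ge\ln M$ exceeds a large constant, and that $p(u)\le e^{-q}$. Then $p(u+2\Delta)\le e^{-2q}$ for $\Delta=C\sqrt q\,[\varphi(\tau)+(Me^{-q})^{1/6}]$.
\end{lemma}
\begin{IEEEproof}
Let $\Pi$ be the projection onto $\clK_u$, and put $\nu=Z-\Pi Z$ and $\nu_i=\nu(i/n)$. The set $\clK_u$ is closed, convex, symmetric and invariant under time shifts. Hence $\nu$ is an odd $1$-Lipschitz function of $Z$, and $\bE|\nu_i|^2=p(u)$ for every $i$.

Put $\sigma=\tau+\sqrt{Me^{-q}}$ and $b=\sqrt{\sigma q}$. Split $\nu_i=\nu_i'+\nu_i''$, where $\nu_i'$ is the projection of $\nu_i$ onto the disc of radius $b$. Both parts are odd $1$-Lipschitz functions of $\nu_i$. With $a$ the kernel, set
\begin{align*}
y'=\sum_i\nu_i'K_i,\qquad y''=\sum_i\nu_i''\,a(\cdot-i/n),\qquad y=y'+y''\equiv\nu .
\end{align*}
Fix $t$, and apply \eqref{eq:dir} with $N=\lceil1/\sigma\rceil$. The near part of $y'(t)$ is at most $Cb\ln(e+1/\sigma)$. The far part is centered and $C\sqrt\sigma$-Lipschitz in $Z$. By \eqref{eq:pis}, $\|y'(t)\|_{(3q)}\le C\sqrt q\,\varphi(\sigma)$.

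The variable $y''(t)$ is also centered. Since $\nu_i''$ vanishes where $|\nu_i|<b$,
\begin{align*}
|\nabla y''(t)|\le C\Big(\sum_{|\nu_i|\ge b}|a(t-i/n)|^2\Big)^{1/2}\le\frac{CG}b,\qquad G^2=\sum_i|a(t-i/n)|^2|\nu_i|^2 .
\end{align*}
Now $G$ is itself $\tau$-Lipschitz in $Z$, and $\bE G\le\sqrt{Me^{-q}}$. Applying \eqref{eq:pis} first to $G$ and then to $y''(t)$ gives $\|G\|_{(3q)}\le C\sigma\sqrt q$ and $\|y''(t)\|_{(3q)}\le C\sigma q/b=Cb$.

The function $\varphi$ is subadditive, and $\varphi(x)\le Cx^{1/3}$ for $x\le1$. Thus $\|y(t)\|_{(3q)}\le\Delta/e$ for a suitable constant in $\Delta$, and
\begin{align*}
\bE(|y(t)|-\Delta)_+^2\le\Delta^{2-3q}\,\bE|y(t)|^{3q}\le\Delta^2e^{-3q}.
\end{align*}
Apply Lemma \ref{le:clip} to $y$, and call the result $g$. Then $Z-(y-g)\equiv\Pi Z+g$, so $Z-(y-g)\in\clK_{u+2\Delta}$. Hence $p(u+2\Delta)\le49\Delta^2e^{-3q}\le Cqe^{-3q}\le e^{-2q}$.
\end{IEEEproof}

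\begin{proposition}\label{pr:ker}
If a $(\tau,M)$-kernel exists, then
\begin{align*}
\sqrt\Omega\le\sqrt{\ln M+C\ln\ln M}+C\sqrt{\tau L}\,\ln(e+1/\tau).
\end{align*}
\end{proposition}
\begin{IEEEproof}
We may assume that $M$ is large. Put $q_0=\ln M+6\ln\ln M$, $v=\sqrt{q_0+\ln q_0}$ and $\gamma=\lceil v\rceil$. The Gaussian correlation inequality \cite{royen} says that symmetric convex sets are positively correlated under a centered Gaussian measure. Together with \eqref{eq:grid}, it gives
\begin{align*}
\bP[Z\in\clK_{v+2/v}]\ge\bP\big[\max_{\clG_\gamma}|Z|\le v\big]\ge(1-e^{-v^2})^{\gamma n}.
\end{align*}
Talagrand's transportation inequality \cite{tal}, applied to the law of $Z$ conditioned on a set $\clK$, gives $\bE\,{\rm dist}^2(Z,\clK)\le-\ln\bP[Z\in\clK]$. Therefore $p(v+2/v)\le2\gamma e^{-v^2}\le e^{-q_0}$.

Apply Lemma \ref{le:step} with $q=q_0,2q_0,4q_0,\dots$ for as long as $q<2L$. Over these values,
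\begin{align*}
\sum\sqrt q\le C\sqrt L,\qquad\sum\sqrt q\,(Me^{-q})^{1/6}\le C/\sqrt{\ln M}.
\end{align*}
We reach a level $u\le v+C/\sqrt{\ln M}+C\varphi(\tau)\sqrt L$ with $p(u)\le e^{-\max\{q_0,2L\}}$. Since $\|\cdot\|_\clR\le\|\cdot\|$, we have $\sqrt\Omega\le u+\sqrt{np(u)}\le u+M^{-1/4}$. This gives the claim.
\end{IEEEproof}

\section{PAPR Results}
Unless stated otherwise, the symbols may again be Gaussian or bounded.

\subsection{Arbitrary Patterns}
\begin{theorem}\label{th:every}
For every pattern,
\begin{align*}
\Psi-C\ln(2\Psi)\le\lambda\bar\ell\le C\,\Psi\ln^3\frac{e\ln n}\Psi .
\end{align*}
In particular, $c\Psi\le\bar\ell\le C\Psi(\ln\ln n)^3$ if $r\le n/2$. If the symbols are Gaussian and a sequence of patterns satisfies $\beta(\xi)-\beta(\ln n)\to0$ for some $\xi=o(\ln n)$, then $\lambda\bar\ell=(\beta(\ln n)+o(1))\ln n$.
\end{theorem}
\begin{IEEEproof}
The upper bounds follow from Proposition \ref{pr:up} and Lemma \ref{le:comp}. For the lower bound we may assume $\Psi>e$. Choose $\xi\le L$ with $\xi\beta(\xi)=\Psi$, so that $\xi\ge\Psi$. The maximizer $\mu$ in Proposition \ref{pr:dual} has $D\ge\beta(\xi)\ge1/\xi$ and $\Lambda\le De^{-\xi}$. By Proposition \ref{pr:low},
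\begin{align*}
\Omega\ge\Psi\,(1-C\ln\xi/\xi)\ge\Psi-C\ln\Psi .
\end{align*}
The remaining claims follow from $\bar\ell\ge1$ and $\Psi\ge L\beta(L)$.
\end{IEEEproof}

\begin{theorem}\label{th:crit}
For a sequence of patterns with $r\le n/2$, the following are equivalent.
\begin{enumerate}
\item $\bar\ell=o(\ln n)$.
\item $\beta(\epsilon\ln n)\to0$ for every fixed $\epsilon>0$.
\item There are $(\tau,M)$-kernels with $\tau\to0$ and $M=n^{o(1)}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Theorem \ref{th:every}, 1) implies $\Psi=o(L)$, which implies 2). Given 2), a diagonal argument produces $\xi=o(L)$ with $\beta(\xi)\to0$. Then \eqref{eq:red} with $f=K$ gives 3). Finally, 3) implies 1) by Proposition \ref{pr:ker} and Lemma \ref{le:comp}.
\end{IEEEproof}

\subsection{The Best Pattern}
Fix a prime $P\in(n,2n]$. The \textit{quadratic pattern} of size $r$ consists of the $r$ tones $k\in[n]$ with the smallest residues $k^2\bmod P$, with ties broken arbitrarily.

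\begin{theorem}\label{th:opt}
Let $1\le r\le n/2$. Every pattern of size $r$ satisfies
\begin{align*}
\bar\ell\ge\ln(n/r)-C\ln\ln(4n/r).
\end{align*}
Some pattern of size $r$ satisfies $\bar\ell\le\ln(n/r)+C\ln\ln(4n/r)$ for Gaussian symbols and $\bar\ell\le C\ln(n/r)$ for bounded symbols. If $r\ge\sqrt n\ln^5n$, the quadratic pattern does so.
\end{theorem}
\begin{IEEEproof}
Let $\mu$ be the unit mass at $0$, so that $D=\lambda$ and $\Lambda=r/n$. The lower bound follows from Proposition \ref{pr:low} with $\xi=\ln((n-r)/r)$. It is trivial if this number is below $2$.

For the upper bounds we may assume that $n$ is large and, by Lemma \ref{le:comp}, that the symbols are Gaussian. It suffices to bound $\Omega$, because dividing the bound by $\lambda=1-r/n$ changes it by $O(1)$. If $r\le L^8$, any pattern will do: \eqref{eq:grid} with $\gamma=\lceil L\rceil$ and a union bound give $\Omega\le\bE\|Z\|_\infty^2\le L+C\ln L$. For larger $r$, Proposition \ref{pr:ker} shows that it is enough to find a kernel with
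\begin{align}\label{eq:goal}
\tau=CL^{-3},\qquad M=Cn/r .
\end{align}

Draw $k_1,\dots,k_r$ independently and uniformly from $[n]$, and put $a=K-\frac1r\sum_ie_{k_i}$. Then $\bE\|a\|^2\le n/r$. Hoeffding's inequality on $\clG_2$ gives $\|a\|_\infty\le C\sqrt{L/r}$ with probability greater than $1/2$. So some outcome satisfies \eqref{eq:goal}, and $a$ is a kernel for any pattern that contains all the $k_i$.

Now let $r\ge\sqrt nL^5$, $h=\lfloor r/2\rfloor$ and $\clR'=\{k\in[n]:k^2\bmod P<h\}$. A residue has at most two square roots, so $|\clR'|\le r$ and $\clR'$ lies in the quadratic pattern. Expand the indicator of $\{0,\dots,h-1\}$ in the characters of $\bZ_P$. The constant term is $h/P$, and the moduli of the other coefficients sum to at most $CL$. For $l\not\equiv0\pmod P$, all Fourier coefficients of $k\mapsto e^{j2\pi lk^2/P}$ on $\bZ_P$ have modulus $P^{-1/2}$, being normalized Gauss sums. Hence, for every $t$,
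\begin{align*}
\Big|\sum_{k\in[n]}e^{j2\pi lk^2/P}e_k(t)\Big|\le\frac n{\sqrt P}\sum_{i\in\bZ_P}|K(t+i/P)|\le C\sqrt n\,L .
\end{align*}
It follows that $a=K-\frac P{hn}\sum_{k\in\clR'}e_k$ has $\|a\|_\infty\le C\sqrt nL^2/r\le CL^{-3}$. Also $\|a\|\le1+\frac P{hn}\sqrt{nr}\le C\sqrt{n/r}$. This proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{corollary}\label{cor}
Fix $\lambda\in(0,1)$ and use the quadratic pattern of size $\lfloor(1-\lambda)n\rfloor$. Then
\begin{align*}
\lim_{n\to\infty}\bP[\ell\le\mathscr K(\lambda)]=1,\qquad\mathscr K(\lambda)=\frac C\lambda\ln\frac e{1-\lambda}.
\end{align*}
For Gaussian symbols one can take $\mathscr K(\lambda)\sim\ln\frac1{1-\lambda}$ as $\lambda\to1$.
\end{corollary}
\begin{IEEEproof}
Theorem \ref{th:opt} bounds $\Omega$ when $r\le n/2$. The other case follows, since enlarging a pattern does not increase $\Omega$ and preserves kernels. By \eqref{eq:goal} and Proposition \ref{pr:dual}, the convex function $\bfs\mapsto\|f_\bfs\|_\clR$ is $CL^{-3/2}$-Lipschitz. Its variance therefore tends to zero, by \eqref{eq:pis} for Gaussian symbols and by the convex Poincar\'e inequality \cite[Ch.~3]{blm} for bounded ones. Chebyshev's inequality finishes the proof.
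\end{IEEEproof}

\subsection{Blocks and Combs}
The conclusion of Corollary \ref{cor} depends on the pattern. Suppose that $\clI$ contains a progression $\{k_0+di:|i|<b\}$. Let $F_b$ be the Fej\'er kernel with coefficients $(1-|i|/b)_+$, and take $d\mu=e_{-k_0}(t)F_b(d\cdot t)\,dt$. Then $\Lambda=0$ and $D\ge2b/(3n)$, so $\Psi\ge2bL/(3n)$. If $\lambda$ is fixed and $\clR$ is a block of adjacent tones or a comb, one can take $b$ proportional to $n$. Hence $\bar\ell$ has order $\ln n$. So does $\ell$, with probability tending to one, because $\Var\|Z\|_\clR\le C$.

For the comb $\clR=d\bZ\cap[n]$ with fixed $d\ge2$, we can find the constant. The measure $(\delta_0-\delta_{1/d})/2$ has $\Lambda=0$ and $D\to1/2$. On the other hand, $a=K-\frac12\sum_{i=0}^{d-1}K(\cdot-i/d)$ is a kernel with $\tau\to1/2$ and bounded $M$. By Proposition \ref{pr:dual}, $\beta(\xi)\to1/2$ uniformly for $\xi$ above a constant depending on $d$. For Gaussian symbols, Theorem \ref{th:every} gives
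\begin{align*}
\bar\ell=\Big(\frac d{2(d-1)}+o(1)\Big)\ln n .
\end{align*}
A fixed comb thus saves less than $3$ dB in the limit, whereas the quadratic pattern of the same size makes the PAPR bounded.

Two questions remain open. We do not know whether the logarithmic factor in the upper bound of Theorem \ref{th:every} can be removed. For $r\le n/2$, the condition $\Psi=O(1)$ is necessary for a bounded mean PAPR, but we have only shown that it gives $\bar\ell=O((\ln\ln n)^3)$. Also, the upper bounds with sharp leading constants are proved only for Gaussian symbols.

\end{document}
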